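# The Price of Capping: Tight Bounds for Capped Local Search and Greedy in A-Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In A-optimal design, we choose $k$ of the vectors $v_1,\dots,v_n\in\mathbb R^d$ so as to minimize $\operatorname{tr}\big((\sum_{i\in S}v_iv_i^\top)^{-1}\big)$. Local search can fail when some vectors are long. Madan, Singh, Tantipongpipat and Xie (2019) therefore cap the lengths first. With repetitions, they obtain a $(1+\epsilon)$-approximation by local search for $k=\Omega(d/\epsilon^4)$ and by the greedy algorithm for $k=\Omega(d\log^2(1/\epsilon)/\epsilon^3)$.

We determine the budgets that these algorithms need, for every $d\ge3$ and small $\epsilon$. Capped local search needs $\Theta(d/\epsilon^{3/2})$ with repetitions and $\Theta(d/\epsilon^2)$ without. Capped greedy with repetitions, started from $O(d)$ suitable vectors, needs $\Theta(d/\epsilon^2)$. Each lower bound comes from a single instance on which every value of the cap fails.

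We also find the exact asymptotic locality gap for short vectors. If squared lengths are at most $\theta k/\phi_f$, where $\phi_f$ is the fractional optimum, then the worst-case gap as $k/d\to\infty$ is $1/(1-\theta/4)$ for $\theta<4$, and it is unbounded for $\theta\ge4$.

**Keywords:** A-optimal design, Fedorov exchange, locality gap, greedy algorithm, lower bounds.

## 1. Introduction

Suppose that experiment $i$ reveals the inner product of $v_i\in\mathbb R^d$ with an unknown parameter, up to independent centered noise of unit variance. The mean squared error of least squares on a collection $S$ of experiments is
$$\operatorname{cost}_V(S)=\operatorname{tr}\Big(\big(\textstyle\sum_{i\in S}v_iv_i^\top\big)^{-1}\Big).$$
We take the cost to be infinite when the matrix is singular.

**A-DESIGN:** The input is a family $V=\{v_1,\dots,v_n\}$ spanning $\mathbb R^d$ and a budget $k\ge d$. The task is to minimize the cost over multisets of $k$ indices (*with repetitions*) or over sets of $k$ indices (*without repetitions*).

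Write $\phi(V)$ for the optimum, and call $\operatorname{cost}_V(S)/\phi(V)$ the *ratio* of $S$. A *fractional solution* is a vector $x\ge0$ with $\sum_i x_i=k$. When repetitions are forbidden, we also require $x\le1$. Its matrix is $M=\sum_i x_iv_iv_i^\top$, and $\phi_f(V)\le\phi(V)$ denotes the least value of $\operatorname{tr}(M^{-1})$. Throughout, $\rho=d/k$.

Local search, or the exchange method of Fedorov (1972), replaces one vector at a time for as long as this lowers the cost. A *local optimum* is a solution of finite cost at which it stops. The greedy algorithm repeatedly adds the vector that lowers the cost most.

Madan et al. (2019) proved that, for the determinant criterion, local search is a $(1+\epsilon)$-approximation once $k\ge d+d/\epsilon$. For A-DESIGN they found arbitrarily bad local optima. Their remedy is *capping*: a combinatorial procedure contracts the space until all squared lengths are at most $\Delta$, and the heuristic is then run on the contracted vectors. The resulting guarantees need much larger budgets than the $O(d/\epsilon)$ required by rounding algorithms. We determine how much of this difference is inherent in the method.

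### 1.1. Our Results and Contributions

The table gives the budget beyond which a ratio of $1+\epsilon$ is guaranteed, for $d\ge3$ and small $\epsilon$.

| Algorithm after capping | Madan et al. (2019) | This paper |
|---|---|---|
| Local search with repetitions | $O(d/\epsilon^4)$ | $\Theta(d/\epsilon^{3/2})$ |
| Local search without repetitions | no bound | $\Theta(d/\epsilon^2)$ |
| Greedy with repetitions, suitable start of size $O(d)$ | $O(d\log^2(1/\epsilon)/\epsilon^3)$ | $\Theta(d/\epsilon^2)$ |

We begin by determining how much long vectors can hurt local search.

**Theorem 1** *Fix $\theta>0$. Consider instances, with or without repetitions, in which $\|v_i\|^2\le\theta k/\phi_f(V)$ for all $i$.*

1. *If $\theta<4$, every local optimum has ratio at most $(1-\theta/4)^{-1}+o(1)$ as $k/d\to\infty$.*
2. *Let $d$ be even, and let $k\to\infty$ through multiples of $d$. There are such instances with a local optimum whose ratio tends to $(1-\theta/4)^{-1}$ if $\theta<4$, and to infinity if $\theta\ge4$.*

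*Both parts also hold if the length bound is replaced by the assumption that some optimal fractional matrix has condition number at most $4\theta(k/d)^2$.*

The earlier asymptotic bound was $(1-\sqrt\theta)^{-1}$, for $\theta<1$ (Madan et al., 2019, Theorem 12). The true loss is thus linear in $\theta$ for small $\theta$.

**Capped local search.** A large cap leaves bad local optima in place. A small cap distorts the objective and diverts experiments to directions that are already well estimated. The next two theorems identify the best compromise. Their lower bounds hold even if the cap is chosen with full knowledge of the instance.

**Theorem 2** *Allow repetitions, and let $k/d$ exceed a sufficiently large constant. After capping at $\Delta=\rho^{2/3}k/\phi_f(V)$, every local optimum has ratio $1+O(\rho^{2/3})$. Conversely, for each $d\ge3$ and each such $k$, there is an instance on which every cap $\Delta>0$ leaves a local optimum of ratio $1+\Omega(\rho^{2/3})$.*

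**Theorem 3** *Without repetitions, Theorem 2 holds with $\rho^{1/2}$ in place of $\rho^{2/3}$ throughout.*

Ratios always refer to the original vectors. Appendix B obtains both upper bounds in polynomially many arithmetic operations, without knowing $\phi_f(V)$ or solving a convex program.

**Capped greedy.** Call a nonsingular multiset $S_0$ *well spread* if $v_j^\top(\sum_{i\in S_0}v_iv_i^\top)^{-1}v_j\le1$ for all $j$. A local optimum of size $2d$ for the determinant, with repetitions, has this property (Madan et al., 2019, Lemma 9).

**Theorem 4** *Allow repetitions, fix $C\ge2$, and let $k/d$ be sufficiently large in terms of $C$. After capping at $\Delta=d/\phi_f(V)$, the greedy algorithm has ratio $1+O(\rho^{1/2})$ from every well spread start of size at most $Cd$. Conversely, for each $d\ge3$ and each such $k$, there is an instance on which its ratio is $1+\Omega(\rho^{1/2})$ for every cap, every nonsingular start of size at most $Cd$, and every way of breaking ties. The constants may depend on $C$.*

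**Other preprocessing.** Capping needs only rough information about lengths. The same linear map retains the guarantee of Theorem 2 if each vector is afterwards multiplied by a factor in $[1/2,1]$. No linear preprocessing with this tolerance has a better exponent, even in the plane.

**Theorem 5** *Let $d=2$ and allow repetitions. For all large $k$ there are two instances, the second obtained by halving two vectors of the first, with the following property. For every invertible matrix $T$, on at least one of the instances, the vectors $Tv_i$ have a local optimum whose ratio on that instance is $1+\Omega(k^{-2/3})$.*

### 1.2. Related Work

**Rounding algorithms.** Allen-Zhu et al. (2017) round the convex relaxation when $k=\Omega(d/\epsilon^2)$. A budget of $O(d/\epsilon)$ suffices with repetitions (Nikolov et al., 2019; see also Lau et al., 2024) and without them (Lau and Zhou, 2022). Our lower bounds show that the capped heuristics cannot match these algorithms.

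**Local search.** The capping procedure is due to Madan et al. (2019). We use their exchange inequality, and our instances develop their planar example with two mirror-image long vectors.

The closest later work is by Lau and Zhou (2022). They show that uncapped local search succeeds for $k=\Omega(d\sqrt\kappa/\epsilon)$, where $\kappa$ is the condition number of an optimal fractional matrix. Theorem 6 below improves this to $\Omega(d/\epsilon+d\sqrt{\kappa/\epsilon})$. Lau and Zhou also note that the capping argument relies on repetitions, and ask for a fully combinatorial algorithm without them. For A-DESIGN, Theorem 3 shows that the original capping procedure suffices.

**Greedy algorithms.** Mussmann (2026) studies the Bayesian version of the problem. He bounds the greedy ratio linearly in the largest initial leverage score, and shows that this is tight up to a constant factor. The first bound in Lemma 14 is closely related to his argument. Our concern is the rate at which the ratio approaches one.

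### 1.3. Organization

Section 2 proves Theorem 1. Section 3 analyzes capping and proves Theorems 2 and 3. Section 4 proves Theorem 4. Appendix A proves Theorem 5, and Appendix B treats running time.

## 2. Local Search with Short Vectors

### 2.1. Comparison with the Relaxation

The upper bound in Theorem 1 comes from the following estimate.

**Theorem 6** *Let $S$ be a local optimum of cost $\beta$. Let $M\succ0$ be the matrix of any fractional solution, and put $\Gamma=\operatorname{tr}(M)\operatorname{tr}(M^{-1})$. With repetitions,*
$$\frac{\operatorname{tr}(M^{-1})}{\beta}\ge1-\frac{2(d-1)}k-\frac{\Gamma-d^2}{4k(k-d+2)}.$$
*Without repetitions, for all $a,b>1$ with $1/a+1/b=1$ and $k>bd$,*
$$\frac{\operatorname{tr}(M^{-1})}{\beta}\ge1-\frac{(a+b)d}k-\frac{a^2(\Gamma-d^2)}{4k(k-bd)}.$$

**Notations:** For a nonsingular multiset $S$, we write:

- $X=\sum_{i\in S}v_iv_i^\top$ and $\beta=\operatorname{tr}(X^{-1})$.
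- $\tau_{ij}=v_i^\top X^{-1}v_j$, with $\tau_i=\tau_{ii}$ the *leverage* of $v_i$.
- $h_{ij}=v_i^\top X^{-2}v_j$, with $h_i=h_{ii}$.

We have $\tau_i\le1$ for $i\in S$. Cauchy–Schwarz gives $\tau_{ij}^2\le\tau_i\tau_j$ and $h_{ij}^2\le h_ih_j$. The definition of $X$ gives
$$\sum_{i\in S}\tau_i=d,\qquad\sum_{i\in S}h_i=\beta,\qquad\sum_{i\in S}\tau_{ij}h_{ij}=h_j.$$

The first lemma is essentially Claim 4 and Lemma 22 of Madan et al. (2019).

**Lemma 7** *Replacing $i\in S$ by $j$ fails to lower the cost if and only if*
$$h_j(1-\tau_i)+2\tau_{ij}h_{ij}\le h_i(1+\tau_j).\tag{1}$$
*Hence, at a local optimum, every index $j$ that is allowed to enter satisfies*
$$h_j\le\frac{\beta(1+\tau_j)}{k-d+2}.\tag{2}$$

The second lemma is the source of the improvement. It lets us absorb the leverage term of (2) into a square instead of bounding it separately.

**Lemma 8** *If $M\succ0$ and $\langle M,X^{-2}\rangle\le\lambda+2\mu\langle M,X^{-1}\rangle$, then*
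$$(\beta-\mu d)^2\le\operatorname{tr}(M^{-1})\big(\lambda+\mu^2\operatorname{tr}M\big).$$

We derive the theorem first and return to the lemmas afterwards.

**Proof [Theorem 6]** Suppose that, for some $a,k'>0$ and $g=\beta/k'$,
$$\langle M,X^{-2}\rangle\le kg+ag\langle M,X^{-1}\rangle.\tag{3}$$
Apply Lemma 8 with $\mu=ag/2$ and divide by $g^2$. This gives
$$(k'-ad/2)^2\le kk'\operatorname{tr}(M^{-1})/\beta+a^2\Gamma/4,$$
or equivalently
$$\frac{\operatorname{tr}(M^{-1})}{\beta}\ge\frac{k'-ad}{k}-\frac{a^2(\Gamma-d^2)}{4kk'}.\tag{4}$$

With repetitions, sum (2) with the weights $x_j$ of the fractional solution. This yields (3) with $a=1$ and $k'=k-d+2$.

Without repetitions, we split the cross term in (1), as Lau and Zhou (2022) do for $a=b=2$. Since $(a-1)(b-1)=1$,
$$2|\tau_{ij}h_{ij}|\le(b-1)\tau_ih_j+(a-1)\tau_jh_i.$$
Thus $h_j(1-b\tau_i)\le h_i(1+a\tau_j)$ for all $i\in S$ and $j\notin S$.

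Put $g_0=\max_{j\notin S}h_j/(1+a\tau_j)$, or $g_0=0$ if $S=[n]$. Then $h_i\ge g_0(1-b\tau_i)$ for each $i\in S$. Summing over $S$ shows that $g_0\le g:=\beta/(k-bd)$. Using $\sum_{i\in S}(1-x_i)=\sum_{j\notin S}x_j$, we obtain
$$\langle M,X^{-2}\rangle=\beta-\sum_{i\in S}(1-x_i)h_i+\sum_{j\notin S}x_jh_j\le\beta+g\big(bd+a\langle M,X^{-1}\rangle\big).$$
This is (3) with $k'=k-bd$. ∎

**Proof [Lemma 7]** The exchange multiplies $\det X$ by
$$D_{ij}=(1-\tau_i)(1+\tau_j)+\tau_{ij}^2\ge0.$$
If $D_{ij}>0$, the Woodbury formula shows that the cost changes by
$$\frac{h_i(1+\tau_j)-h_j(1-\tau_i)-2\tau_{ij}h_{ij}}{D_{ij}}.\tag{5}$$
If $D_{ij}=0$, the new cost is infinite. In that case $\tau_i=1$ and $\tau_{ij}=0$, so (1) holds as well. Summing (1) over $i\in S$ gives (2). ∎

**Proof [Lemma 8]** Let $B=X^{-1}-\mu I$. Cauchy–Schwarz for $M^{-1/2}$ and $M^{1/2}B$ gives
$$(\operatorname{tr}B)^2\le\operatorname{tr}(M^{-1})\langle M,B^2\rangle.$$
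Expand $B^2$ and use the hypothesis. ∎

### 2.2. Instances that Attain the Bound

**Proof [Theorem 1]** Let $M$ be an optimal fractional matrix. The length bound gives $\Gamma\le\theta k^2$. If instead $M$ has condition number $\kappa\le4\theta(k/d)^2$, then Kantorovich's inequality $\Gamma\le d^2(\kappa+1)^2/(4\kappa)$ gives
$$\Gamma-d^2\le d^2\kappa/4\le\theta k^2.$$
In both cases Part 1 follows from Theorem 6, taking $b=\rho^{-1/2}$ when repetitions are forbidden.

For Part 2, fix $R>1$ with $R(1-\theta/4)<1$. Put
$$K=2k/d,\qquad t=R\theta/2,\qquad N^2=\theta K^2-3.$$
Split $\mathbb R^d$ into $d/2$ orthogonal planes. In each plane, provide $k$ copies of each of
$$s^\pm=\big(R^{-1/2},\ \pm N/\sqrt{tK}\big),\qquad v^\pm=(1,\pm N).$$

For large $K$, the vectors $v^\pm$ have the largest absolute value in both coordinates. Since $(M^{-1})_{ii}\ge1/M_{ii}$, a plane of total weight $y$ costs at least $(1+N^{-2})/y$. By convexity, it is optimal, even fractionally, to take $K/2$ copies of each of $v^\pm$ in every plane. The optimum is therefore $(d/2)(1+N^{-2})/K$. This solution has condition number $N^2\le4\theta(k/d)^2$, and
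$$\max_i\|v_i\|^2\,\phi_f(V)/k=(N^2+2+N^{-2})/K^2\le\theta.$$
So the instance satisfies both assumptions.

Let $S$ contain $K/2$ copies of each of $s^\pm$ in every plane. Each block of $X$ is $\operatorname{diag}(K/R,N^2/t)$, so $S$ has ratio at least $R-o(1)$. We check that it is a local optimum.

An exchange between two distinct vectors of type $s^\pm$ has $\tau_{ij}=0$ and $h_i=h_j$, so it satisfies (1). If $i$ has type $s^\pm$ and $j$ has type $v^\pm$, then
$$\tau_i=\frac2K,\qquad h_i=\frac{R+o(1)}{K^2},\qquad\tau_j=t+o(1),\qquad h_j=\frac{R^2+t^2/\theta+o(1)}{K^2}.$$
In particular, $|\tau_{ij}h_{ij}|=O(K^{-5/2})$. Thus (1) holds for large $K$ provided that $R^2+t^2/\theta<R(1+t)$. This is precisely the condition $R(1-\theta/4)<1$.

Finally, let $R$ tend slowly to $(1-\theta/4)^{-1}$ if $\theta<4$, and to infinity otherwise. ∎

## 3. Local Search after Capping

### 3.1. Capping as a Penalty on Leverage

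**Algorithm 1** Capping (Madan et al., 2019)

1. Set $u_i=v_i$ for all $i$.
2. While a longest current vector $u$ has $\|u\|^2>\Delta$, multiply every current vector by $I-uu^\top/(2\|u\|^2)$.
3. Return $U=\{u_1,\dots,u_n\}$.

Our upper and lower bounds both use an exact description of the capped objective.

**Lemma 9** *There are numbers $c_j\ge0$ with $\sum_jc_j\le12d/\Delta$ such that, whenever $X=\sum_ix_iv_iv_i^\top\succ0$,*
$$\operatorname{tr}\Big(\big(\textstyle\sum_ix_iu_iu_i^\top\big)^{-1}\Big)=\operatorname{tr}(X^{-1})+\sum_jc_j\,v_j^\top X^{-1}v_j.\tag{6}$$
*Suppose further that $\mathbb R^d$ is an orthogonal sum of blocks, with every input vector lying in one block. Then each $u_i$ stays in the block of $v_i$, and the $c_j$ in a block of dimension $d'$ sum to at most $12d'/\Delta$.*

We call the last sum in (6) the *penalty*. It is nonnegative, so $\operatorname{cost}_V\le\operatorname{cost}_U$. From now on, put $\theta=\Delta\phi_f(V)/k$.

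**Lemma 10** *If $\rho<1$, then*
$$\frac{\phi_f(U)}{\phi_f(V)}\le\begin{cases}\big(1+4\rho/\sqrt\theta\big)^2&\text{with repetitions,}\\[2pt] (1-\rho)^{-1}+24\rho/\theta&\text{without repetitions.}\end{cases}$$

**Proof [Lemma 9]** Write the current vectors as $u_i=Tv_i$, and let $W=(T^\top T)^{-1}$. Then $\|u_i\|^2=v_i^\top W^{-1}v_i$, and the left side of (6) equals $\langle W,X^{-1}\rangle$.

An orthogonal projection $P$ satisfies $(I-P/2)^{-2}=I+3P$. Therefore an iteration that selects $u_j$, with $\gamma=\|u_j\|^2$, performs the update
$$W\leftarrow W+(3/\gamma)\,v_jv_j^\top$$
and multiplies $\det W$ by $4$. Initially $W=I$. This proves (6), with $c_j$ the sum of $3/\gamma$ over the iterations that select $j$.

The values of $\gamma$ never increase. As in Lemma 24 of Madan et al. (2019), we group them dyadically. Consider $m$ consecutive iterations with $\gamma\in(G,2G]$, leading from $W$ to $W'$. At their start, $v_j^\top W^{-1}v_j\le2G$ for all $j$. Hence
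$$\operatorname{tr}(W^{-1}W')\le d+6m,\qquad\det(W^{-1}W')=4^m.$$
The AM–GM inequality gives $4^{m/d}\le1+6m/d$, which forces $m<2d$. Summing over $G=2^\ell\Delta$ with $\ell\ge0$ gives $\sum_jc_j\le12d/\Delta$.

In the presence of blocks, an iteration acts only on the block of the selected vector. The same count then applies within each block. ∎

**Proof [Lemma 10]** Let $x$ be an optimal fractional solution for $V$, with matrix $M$. Put $c=\sum_jc_j$ and $Z=\sum_jc_jv_jv_j^\top$. We may assume that $c>0$.

With repetitions, the matrix $M'=(1-t)M+(tk/c)Z$ is feasible for $0<t<1$. By (6), its capped cost is at most $\phi_f(V)/(1-t)+cd/(tk)$. The minimum of this bound over $t$ is
$$\Big(\sqrt{\phi_f(V)}+\sqrt{cd/k}\Big)^2.$$
Substituting $c\le12d/\Delta$ proves the first claim.

Without repetitions, set
$$x'_j=\max\big\{(1-\rho)x_j,\ \min\{1,dc_j/c\}\big\}.$$
These weights lie in $[0,1]$ and sum to at most $k$. Raise them within $[0,1]$ until they sum to $k$, and let $M'$ be the resulting matrix. Then $\operatorname{tr}(M'^{-1})\le\phi_f(V)/(1-\rho)$.

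The numbers $\tau'_j=v_j^\top M'^{-1}v_j$ satisfy $x'_j\tau'_j\le1$ and $\sum_jx'_j\tau'_j=d$. If $dc_j/c\ge1$, then $x'_j=1$ and $c_j\tau'_j\le c_j$. Otherwise $c_j\tau'_j\le(c/d)x'_j\tau'_j$. So the penalty is at most $2c\le24d/\Delta$. ∎

### 3.2. Approximation Guarantee

**Theorem 11** *Let $\rho\le1/4$, and let $S$ be a local optimum for $U$. Then*
$$\frac{\phi_f(V)}{\operatorname{cost}_V(S)}\ge\begin{cases}1-2\rho-8\rho/\sqrt\theta-\theta/3&\text{with repetitions,}\\[2pt]1-5\rho-24\rho/\theta-2\theta&\text{without repetitions.}\end{cases}$$

**Proof** Apply Theorem 6 to $U$ and an optimal fractional matrix of $U$, for which $\Gamma\le k\Delta\phi_f(U)$. Take $a=b=2$ in the second case. Put $y=\phi_f(V)/\phi_f(U)\le1$. We find that $\phi_f(V)/\operatorname{cost}_U(S)$ is at least $y-2\rho-\theta/3$ with repetitions, and at least $y-4\rho-2\theta$ without.

By Lemma 10, $y\ge1-8\rho/\sqrt\theta$ in the first case and $y\ge1-\rho-24\rho/\theta$ in the second. Finally, $\operatorname{cost}_V(S)\le\operatorname{cost}_U(S)$. ∎

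The choices $\theta=\rho^{2/3}$ and $\theta=\rho^{1/2}$ give the upper bounds of Theorems 2 and 3.

### 3.3. Instances on which Every Cap Fails

We define one family of instances for this section and the next. Its parameters are integers $p\ge1$ and $q\ge2$, and a number $\sigma\in(0,1]$. Put $\eta=1/(6q)$. Split $\mathbb R^d$ orthogonally into $p$ planes and $d-2p$ lines.

- Each plane carries $k$ copies of each of
$$s=(\sqrt{1-\eta},0),\qquad v^+=(1,N),\qquad v^-=(1,-N).$$
- Each line carries one vector $w$ of length $N$, and $k$ copies of $\sigma w$.

The planes will trap the algorithm when the cap is large. The lines will absorb its budget when the cap is small.

Suppose a plane holds $n_0,n_+,n_-$ copies of $s,v^+,v^-$. Its matrix is nonsingular exactly when at least two of these counts are positive. The first diagonal entry of the inverse is then $1/J$, where
$$J=(1-\eta)n_0+\frac{4n_+n_-}{n_++n_-}.\tag{7}$$
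Note that $J$ is at most the number of vectors in the plane. The other diagonal entries of $X^{-1}$ are proportional to $N^{-2}$. Hence every nonsingular multiset of size at most $k$ satisfies
$$\operatorname{cost}_V(S)=\sum_{\text{planes }P}\frac1{J_P}+o(1)\qquad(N\to\infty).\tag{8}$$
The error is nonnegative, uniform in $S$, and independent of $\Delta$. We choose $N$ sufficiently large after fixing $d,k,p,q,\sigma$.

One can put a single vector on each line and $\lfloor(k-d+2p)/(2p)\rfloor$ copies of each of $v^\pm$ in each plane. This gives $J_P>(k-d)/p$, so
$$\phi(V)\le\frac{p^2}{k-d}.\tag{9}$$

For local search, take $p=1$ and use the following parameters:

- With repetitions, $q=\lceil\rho^{-2/3}\rceil$ and $\sigma=1$.
- Without repetitions, $q=\lceil\rho^{-1/2}\rceil$ and $\sigma^2=16C_1\eta$. Here $C_1$ is the absolute constant in (10) below.

We assume that $\rho$ is small enough for $\sigma\le1$, $qd\le k$ and $q<k/6$ to hold. In both models $\rho/\eta\to0$ as $\rho\to0$.

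**Lemma 12** *If $\Delta\ge1000\eta k^2$, then some local optimum for $U$ has $J\le(1-\eta)k+1/3$.*

**Lemma 13** *If $\Delta<1000\eta k^2$, then every local optimum for $U$ puts $\Omega(\eta k)$ vectors on the lines.*

These two lemmas cover all caps.

**Proof [Lower bounds in Theorems 2 and 3]** In either case, some local optimum has $J\le(1-\Omega(\eta))k$. By (8) and (9), its ratio is at least $(k-d)/J=1+\Omega(\eta)$. ∎

**Proof [Lemma 12]** By Lemma 9, the capped cost is a sum of terms, one for each block. We first examine the plane alone.

**Claim 1** *Suppose the plane has counts $(n_0,q,q)$ with $n_0+2q\le k$. Replacing one of its vectors by a different vector of the plane strictly increases its capped cost.*

**Proof** By (7), the three kinds of exchange change $J$ as follows:
$$s\to v^\pm:\ \ \eta-\frac1{2q+1},\qquad v^\pm\to s:\ \ -\eta-\frac1{2q-1},\qquad v^\pm\to v^\mp:\ \ -\frac2q.$$
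Each change is at most $-\eta$. So the original cost increases by at least $\eta/k^2-o(1)$.

Before the exchange, all three vectors have leverage at most $1/q$. Adding vector $i$ lowers $\tau_j$ by $\tau_{ij}^2/(1+\tau_i)\le q^{-2}$, and the subsequent removal cannot lower it further. By Lemma 9, the penalty falls by at most
$$\frac{24}{\Delta q^2}=\frac{864\eta^2}{\Delta}\le0.864\,\frac{\eta}{k^2}.$$
This proves the claim. ∎

Let $S$ minimize $\operatorname{cost}_U$ among the solutions with $n_+=n_-=q$. Then $J\le(1-\eta)(k-2q)+2q=(1-\eta)k+1/3$.

We next show that $n_0\ge1$ in $S$. Consider the solution that has $n_+=n_-=q$, uses $w$ once on each line, and spends the remaining budget on $s$. It has $J\ge k/2$, and all leverages are at most $1$. Its capped cost is therefore at most
$$2/k+o(1)+12d/\Delta\le3/k.$$
A solution with $n_0=0$ and $n_+=n_-=q$ costs at least $1/(2q)>3/k$.

It remains to check that $S$ is a local optimum. Exchanges that preserve $n_+$ and $n_-$ do not help, by the choice of $S$. Exchanges within the plane do not help, by Claim 1. Two cases remain, each involving a vector $w'$ on a line.

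- Suppose $w'$ leaves and $v^\pm$ enters. By Claim 1 at $(n_0+1,q,q)$, the result costs at least as much as $S-w'+s$.
- Suppose $v^\pm$ leaves and $w'$ enters. By Claim 1 at $(n_0-1,q,q)$, the result costs at least as much as $S-s+w'$.

Both comparison solutions are feasible and have $n_+=n_-=q$. So neither is cheaper than $S$. ∎

**Proof [Lemma 13]** By (9), $\theta=O(\eta)$. Lemma 10 then gives $\Delta\phi_f(U)/k=O(\theta+\rho)=O(\eta)$ in both models. For small $\rho$, Theorem 6 shows that the capped cost $\beta$ of any local optimum is at most $2\phi_f(U)$. Hence
$$\Delta\beta/k\le C_1\eta\tag{10}$$
for an absolute constant $C_1$. In particular, $C_1$ does not depend on $\sigma$.

Fix a line. Let $N^2y$ be the sum of the original squared lengths of the vectors chosen on it. Let $\gamma\le\Delta$ be the squared length of $w$ after capping. In either model, a copy of $\sigma w$ is allowed to enter. In the capped instance this vector has
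$$\tau=\sigma^2/y\le1,\qquad h=\sigma^2/(\gamma y^2).$$
By (2), $h\le4\beta/k$. Together with (10), this gives
$$y^2\ge\frac{\sigma^2}{4C_1\eta}.$$

With repetitions, the line holds $y=\Omega(\eta^{-1/2})$ vectors. Without repetitions, $y\ge2$. The single vector $w$ contributes at most $1$ to $y$, so the line holds at least $\sigma^{-2}=\Omega(\eta^{-1})$ vectors.

There are $d-2\ge d/3$ lines. In total they hold $\Omega(d\eta^{-1/2})$ vectors in the first model and $\Omega(d\eta^{-1})$ in the second. By the choice of $q$, each total is $\Omega(\eta k)$. ∎

## 4. Greedy Algorithm after Capping

Repetitions are allowed throughout this section. Put $\Phi=k\phi_f(U)$. Like Madan et al. (2019) and Mussmann (2026), we track the reciprocal of the cost. For a current multiset of capped cost $\beta$, let $z=\Phi/\beta$. Capping does not change leverages, and adding vectors can only lower them.

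### 4.1. Approximation Guarantee

**Lemma 14** *If all current leverages are at most $L$, then one greedy step increases $z$ by at least*
$$\max\Big\{\frac1{1+L},\ \ 1-\frac dz-\frac{\Phi\Delta}{4z^2}\Big\}.$$

**Proof [Upper bound in Theorem 4]** Put $\Lambda=\sqrt{\Phi\Delta}$. We have $\Lambda\ge d$, because $\operatorname{tr}(M)\operatorname{tr}(M^{-1})\ge d^2$ for an optimal fractional matrix $M$ of $U$.

Apply Lemma 14 with $L=1$. After $t$ steps, $z\ge t/2$. So the next step gains at least
$$1-\min\{1/2,\ 2d/t+\Lambda^2/t^2\}.$$
Use the first term of the minimum for $t\le\lceil\Lambda\rceil$ and the second afterwards. At termination,
$$z\ge k-Cd-1-\tfrac32\Lambda-2d\ln(k/d).$$
Lemma 10 gives $\Lambda/k\le\sqrt\theta+4\rho$. Consequently,
$$\frac{\phi_f(V)}{\beta}=\frac{\phi_f(V)}{\phi_f(U)}\cdot\frac zk\ge1-O\Big(\frac\rho{\sqrt\theta}+\sqrt\theta+\rho\ln\frac1\rho\Big).$$
The cap in the theorem has $\theta=\rho$, so the loss is $O(\sqrt\rho)$. ∎

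**Proof [Lemma 14]** All quantities refer to $U$. By the Sherman–Morrison formula, the step lowers $\beta$ by $g=\max_jh_j/(1+\tau_j)$. It therefore raises $z$ by at least $y=\Phi g/\beta^2$.

Let $M$ be an optimal fractional matrix divided by $k$. Then $\operatorname{tr}(M^{-1})=\Phi$ and $\operatorname{tr}M\le\Delta$. Moreover,
$$\langle M,X^{-2}\rangle\le g+g\langle M,X^{-1}\rangle\le g(1+L).$$
Lemma 8 with $\mu=0$ gives $y\ge1/(1+L)$. With $\mu=g/2$, it gives $\beta^2-\beta gd\le\Phi(g+g^2\Delta/4)$. Since $g/\beta=y/z$, this reads
$$y\ge1-\frac{dy}{z}-\frac{\Phi\Delta y^2}{4z^2}.$$
The second bound follows if $y\le1$, and it is immediate if $y>1$. ∎

### 4.2. Instances on which Every Cap and Every Start Fail

**Proof [Lower bound in Theorem 4]** Use the family of Section 3.3 with
$$p=\lfloor d/3\rfloor\ge d/5,\qquad q=\lceil10C\rceil,\qquad\sigma=1.$$
Now $\eta$ is a constant. Put $K=k/p=\Theta(1/\rho)$.

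In every nonsingular multiset, all leverages are at most $6$. This is clear on the lines. In a plane, two of the three vectors are present. The relation $v^++v^-=2s/\sqrt{1-\eta}$ expresses the third in terms of these two, with coefficients of squared norm at most $1+4/(1-\eta)\le6$. That squared norm bounds its leverage.

Suppose the output has $\ell$ vectors on the lines and $t_P$ vectors in plane $P$. Sum the identity
$$\frac1J=\frac2K-\frac J{K^2}+\frac{(J-K)^2}{JK^2}$$
over the planes. By (8) and (9), the ratio of the output is at least $(1-\rho)(1+E/k)$, where
$$E=\ell+\sum_P\Big(t_P-J_P+\frac{(J_P-K)^2}{J_P}\Big).$$
Every summand is nonnegative. It suffices to show that $E=\Omega(d\sqrt K)$.

*Case 1: $\Delta\ge K$.* Put $t_0=\lfloor\sqrt{\eta K/200}\rfloor$. For small $\rho$ we have $4q\le t_0\le K/2$. The start has at most $Cd$ vectors, so at least $p/2$ planes start with at most $q$ vectors. Fix such a plane. We show that $n_+,n_-\le q$ remains true for as long as it holds at most $t_0$ vectors.

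Suppose that it holds fewer than $t_0$ vectors and that $n_+=q\ge n_-$. Put $m=n_++n_-$. Adding $v^+$ raises $J$ by
$$\frac{4n_-^2}{m(m+1)}\le\frac m{m+1}\le1-2\eta,$$
whereas adding $s$ raises it by $1-\eta$. Both resulting values of $J$ are at most $t_0$. So $s$ is better in original cost by at least
$$\eta/t_0^2-o(1)\ge200/K-o(1).$$
After either addition, the penalty of the plane lies between $0$ and $6\cdot24/\Delta\le144/K$. Hence the algorithm does not add $v^+$. The same argument applies to $v^-$.

If $t_P\ge t_0$, the plane therefore contains at least $t_0-2q$ copies of $s$, and $t_P-J_P\ge\eta t_0/2$. If $t_P<t_0$, then $J_P\le K/2$ and $(J_P-K)^2/J_P\ge K/2$. Either way, each of these planes contributes $\Omega(\sqrt K)$ to $E$.

*Case 2: $\Delta<K$.* By (9), $\theta=O(\rho)$. Lemma 10 then gives $\Delta\phi_f(U)/k=O(\rho)$.

When the multiset reaches size $\lfloor k/2\rfloor$, at least $k/4$ greedy steps have been made. By Lemma 14 with $L=6$, the capped cost at that moment is at most $28\phi_f(U)$.

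Suppose that a line ends with $m$ vectors. At every step, adding its vector would lower the capped cost by at least $1/(\Delta m(m+1))\ge1/(2\Delta m^2)$. The greedy choice gains at least as much, and at least $k/2$ steps remain. Therefore
$$\frac{k}{4\Delta m^2}\le28\phi_f(U),$$
which gives $m=\Omega(\sqrt K)$. There are at least $d/3$ lines, so $\ell=\Omega(d\sqrt K)$. ∎

## References

Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal design of experiments via regret minimization. In *ICML*, pages 126–135, 2017.

V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

L. C. Lau, R. Wang, and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

L. C. Lau and H. Zhou. A local search framework for experimental design. *SIAM Journal on Computing*, 51(4):900–951, 2022.

V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *COLT*, PMLR 99, 2019.

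S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. In *SODA*, pages 1369–1386, 2019.

## Appendix A. Other Linear Preprocessing

We first verify that capping tolerates rescaling. Keep the map computed for $V$, and replace each $v_j$ by $\sigma_jv_j$ with $\sigma_j\in[1/2,1]$. The transformed vectors still have squared length at most $\Delta$. Identity (6) holds with coefficients $c_j/\sigma_j^2\le4c_j$, and $\phi_f$ changes by a factor of at most $4$. So Lemma 10 and Theorem 11 hold with larger constants.

Some restriction on the map is necessary for a lower bound. Let $M$ be an optimal fractional matrix, and consider the contraction $T=(I+\phi_f(V)M/k)^{-1/2}$. It satisfies
$$\operatorname{tr}(TMT)\le dk/\phi_f(V),\qquad\operatorname{tr}\big((TMT)^{-1}\big)=(1+\rho)\phi_f(V).$$
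Theorem 6 then gives ratio $1+O(\rho)$ for small $\rho$. This map, however, is built from a solution of the relaxation.

**Proof [Theorem 5]** Let $\xi>0$ be a small absolute constant. Put $q=\lceil k^{2/3}\rceil$ and $\eta=\xi/q$. The instance $V$ consists of
$$s=(\sqrt{1-\eta},0),\qquad v=(1,N),\qquad v'=(1,-2N),$$
and $V'$ consists of $s$, $v/2$ and $v'/2$. For large $N$,
$$\phi(V)\le\frac1{k-3},\qquad\phi(V')\le\frac1{(1-\eta)(k-2)}.$$
The first bound uses $v$ and $v'$ in proportion $2:1$. The second uses $k-1$ copies of $s$ and one of $v/2$.

Divide second coordinates by $N$, and write the matrix of a solution as $X=\begin{pmatrix}A&B\\B&Q\end{pmatrix}$. Its original cost is at least $1/A$. Its cost after applying $T$ is a fixed positive multiple of $F=\langle W,X^{-1}\rangle$, for some $W=\begin{pmatrix}1&\nu\\\nu&\omega\end{pmatrix}$ with $\nu^2<\omega$. Explicitly,
$$F=\frac1A+\frac{(B/A-\nu)^2+\omega-\nu^2}{Q-B^2/A}.\tag{11}$$

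*Case 1: $\omega k^2\le\xi q$.* We use $V$. If a solution has $m$ copies of $v$ and $m'$ copies of $v'$, then
$$B=m-2m',\qquad Q=B+6m',\qquad A=(1-\eta)k+\eta(B+3m').$$
Consider the window of integer pairs $(B,m')$ with $|B-\nu k|\le5$ and $|m'-q|\le1$. Since $|\nu|k\le\sqrt{\xi q}$, all these pairs are feasible for large $k$. Within the window:

- $A=k(1-O(1/q))$, and $k^2/A$ varies by $O(\xi/q)$.
- The denominator $Q-B^2/A$ equals $(6+o(1))q$ and varies by $O(1)$. Hence $k^2(\omega-\nu^2)/(Q-B^2/A)$ varies by $O(\xi/q)$.
- $k(B/A-\nu)=B-\nu k+o(1)$.

For small $\xi$ and large $k$, it follows from (11) that, throughout the window,
$$6qk^2F=\text{constant}+(B-\nu k)^2+e,\qquad|e|\le0.1.$$

Let $S$ minimize $F$ over the part of the window with $m'=q$. Comparison with the integer nearest to $\nu k$ shows that $|B-\nu k|\le0.7$ at $S$. Every exchange from $S$ therefore stays in the window.

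An exchange that preserves $m'$ does not help, by the choice of $S$. Any other exchange moves $B$ by $2$ or $3$. It leads to $|B-\nu k|\ge1.3$ and so increases $F$. Thus $S$ is a local optimum. It has $A\le(1-\eta)k+O(1)$, so its ratio is $1+\Omega(k^{-2/3})$.

*Case 2: $\omega k^2>\xi q$.* We use $V'$. Let $S$ be a global minimizer of $F$, and let $m\ge1$ be the number of halved vectors in $S$. Then
$$Q\le m,\qquad|B|\le m/2,\qquad A=(1-\eta)(k-m)+m/4.$$
We claim that $m\ge\sqrt{\xi q}/13$. We may assume that $m\le\sqrt{\xi q}/2$. Then $|B|/A\le\sqrt\omega/2$. The numerator in (11) is at least $(\sqrt\omega-|B|/A)^2\ge\omega/4$, so
$$F(S)\ge\frac1{(1-\eta)k}+\frac\omega{4m}.$$

Compare $S$ with the solution that has $8m$ copies of $v/2$, $4m$ copies of $v'/2$, and otherwise uses $s$. This solution has $B=0$ and $Q=6m$. For large $k$, its value is at most
$$\frac1{(1-\eta)k}+\frac{13m}{k^2}+\frac\omega{6m}.$$
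The optimality of $S$ gives $m^2\ge\omega k^2/156$, which proves the claim.

Finally, $A\le(1-\eta)k-m/2$ with $m=\Omega(k^{1/3})$. So the ratio of $S$ on $V'$ is $1+\Omega(k^{-2/3})$. ∎

## Appendix B. Guessing the Cap and Approximate Local Search

We adapt two devices of Madan et al. (2019). The input is assumed to be rational.

**Guessing the cap.** Put $\alpha=\operatorname{tr}((\sum_{i=1}^nv_iv_i^\top)^{-1})$. In both models $\alpha/k\le\phi_f(V)\le n\alpha/k$, since all weights are at most $k$ and the uniform solution is feasible. Among $O(\log n)$ caps spaced by factors of $2$, one is therefore within a factor of $2$ of the prescribed cap. We try them all and keep the solution of least original cost. This changes only the constants in our guarantees.

**Approximate local search.** Accept an exchange only if it lowers the capped cost by more than $\delta\beta$, where $\delta=d/k^2$. We have $D_{ij}\le1+\tau_j$. By (5), the final solution satisfies (1) with $h_i+\delta\beta$ in place of $h_i$ on the right.

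With repetitions, summation gives (3) with $a=1$ and $g=(1+k\delta)\beta/(k-d+2)$. Without repetitions, we obtain $h_i+\delta\beta\ge g_0(1-b\tau_i)$, and hence (3) with $g=(1+k\delta)\beta/(k-bd)$. In both cases (4) holds with $k'$ divided by $1+\rho$. The upper bounds of Theorems 2 and 3 follow as before.

**Runtime analysis.** Let $G=\max_i\|v_i\|^2$. By the proof of Lemma 9, capping takes $O(d\log(2+G/\Delta))$ iterations. By (6), a nonsingular start $S_0$ has capped cost at most $(1+12dG/\Delta)\operatorname{cost}_V(S_0)$. Every solution has capped cost at least $\alpha/k$.

The logarithm of the quotient of these two bounds is polynomial in $k$ and the input length. Each accepted exchange multiplies the cost by at most $1-\delta$. Hence the number of arithmetic operations is polynomial in $k$ and the input length.
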